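# The Cost of a Single Prediction in Graph-based Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based semi-supervised learning fits the available labels while penalizing differences across the edges of a similarity graph. On a very large graph, one would like to obtain a prediction by reading only a small part of the data. We determine how much must be read in the worst case, up to a polylogarithmic factor in the exponent. Consider the graph-based kernel machine with the identity kernel, a fixed convex Lipschitz margin loss with negative slope at zero, and the degree-normalized smoothness function $\lambda|t|^p$. Fix a sufficiently small optimization error per vertex. For $p=2$, $O(\lambda^2\log\lambda)$ probes per prediction suffice. For every other fixed $p\ge1$, the worst-case number of probes over graphs of all sizes is, as $\lambda\to\infty$,
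$$\exp\big(\lambda^{\theta(p)+o(1)}\big),\qquad \theta(p)=\frac{|p-2|}{p\max\{p,2\}}.$$
The upper bound holds on every graph with weights in $[0,1]$. The lower bound holds on sufficiently large unweighted graphs of maximum degree four, and it also applies to estimating the optimal value. Both bounds extend to all convex smoothness functions that satisfy two growth conditions, and thereby to regularized Laplacian kernels.

## 1 Introduction

Unlabeled data are useful in semi-supervised learning because they carry label information to points far from any labeled example. Graph-based methods achieve this by adding a smoothness term $\sum\mu_{uv}|f(u)-f(v)|^p$ to a supervised objective. The choice $p=2$ gives Laplacian methods [5, 22], and $p=1$ gives cut methods [6]. Larger exponents are used to avoid degenerate solutions when labels are scarce [10].

Le et al. [14] combined these smoothness functions with a kernel norm and a general loss in their *Graph-based Kernel Machine* (GKM). They train it by sampling one label and one edge at a time. Their convergence rate is $O(1/T)$ for every $p\ge1$, under a smallness condition when $p\ge2$, and its constant does not involve the number $n$ of data points. This suggests that a prediction can be obtained from a small part of the graph, and that the choice of $p$ matters little for the cost.

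Their constant is independent of $n$ when the trade-off parameters are fixed, in which case the solution has bounded kernel norm. If the Gram matrix has bounded operator norm, the predictions then tend to zero in mean square. To keep them of order one, the trade-off parameters must grow with $n$. We ask what a prediction costs in this regime, with the identity kernel or a regularized Laplacian kernel.

The cost is still independent of $n$, but it depends sharply on the smoothness function. Our contributions are the following.

- We attach an explicit number $R(\phi)$ to every convex smoothness function $\phi$ that satisfies the growth conditions (2). For a fixed admissible loss, a small fixed error and large $R(\phi)$, the optimal number $Q$ of probes per prediction satisfies
$$c\,R(\phi)\le\log Q\le C\,R(\phi)\log^3\phi(1).$$
- For the identity kernel and $\phi(t)=\lambda|t|^p$, this gives the exponent $\theta(p)$ above. The three choices $p=1,2,3$ tested in [14] cost $\exp(\lambda^{1/2+o(1)})$, at most $\lambda^{2+o(1)}$, and $\exp(\lambda^{1/9+o(1)})$ probes, respectively.
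- The lower bound concerns typical vertices of large graphs of maximum degree four. Below $e^{cR(\phi)}$ probes, an algorithm can be forced to miss the sign of the optimal prediction almost half of the time. It also cannot estimate the optimal value.
- The upper bound comes from an accelerated method whose subproblems are solved by random walks. It needs no smallness condition and no bound on the degrees.

## 2 Related Work

Algorithms for $\ell_p$ smoothness problems are developed in [1, 16], among others. They process the whole graph. The strongly local methods of [15] instead exploit a small seed set. In our setting a constant fraction of the vertices may be labeled, and the solution may be nonzero everywhere.

We use the local computation model of Rubinfeld et al. [20]. Estimating one coordinate of a linear system by random walks goes back to von Neumann and Ulam [11]. Andoni, Krauthgamer and Pogrow [3] give such solvers for diagonally dominant systems, with polynomial dependence on the condition number. They also show that general positive semidefinite systems are much harder. Our bound for $p=2$ is a simple use of these ideas and is included for comparison.

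The closest lower bound is due to Behnezhad, Roghani and Rubinstein [4]. They show that approximating a maximum matching within $\varepsilon n$ takes $\Delta^{\Omega(1/\varepsilon)}$ probes, for degrees $\log^4n\le\Delta\le n^\varepsilon$. Cohen and Roghani [7] give a corresponding upper bound for bipartite graphs. We follow [4] in reducing a random graph to a guessing problem on a tree, and in adding structure that makes walks forget their origin. In our result the degree and the error are both constant, and the hardness comes from the shape of the smoothness function. The hard instance is built from independent Poisson particles, whose reversibility is classical [13]. We know of no earlier result that determines the probe complexity for $p\ne2$.

Our algorithm uses Nesterov's acceleration [19] in the contracting form of Doikov and Nesterov [9]. Trusting a Laplacian model inside an $\ell_\infty$ box is an idea from matrix scaling [2, 8]. We combine the two so that their iteration counts add instead of multiplying. The Poincaré inequality in the proof of Lemma 4 is a version of Matoušek's extrapolation argument [17].

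## 3 Graph Setting for Local Prediction

The graph $\mathcal G=(\mathcal V,\mathcal E)$ has vertices $1,\dots,n$ and symmetric weights $\mu_{uv}\in[0,1]$. Labels are $y_v\in\{-1,0,1\}$, where $0$ means unlabeled. Edges between labeled vertices are allowed. Each adjacency list has $d$ entries, called *ports*, some of which may be blank. A *probe* reads one label, or one port together with its weight. A fully connected graph is the case $d=n-1$.

Let $P(u,v)=\mu_{uv}/d$ for $u\ne v$, and choose the diagonal so that $P$ is stochastic. One probe suffices to sample from $P(u,\cdot)$. Write
$$\nabla f(u,v)=f(u)-f(v),\qquad \mathsf E_{\mathcal V}h=\frac1n\sum_vh(v),\qquad \mathsf E_{\mathcal E}h=\frac1n\sum_{u,v}P(u,v)h(u,v),$$
and put $\|f\|^2=\mathsf E_{\mathcal V}f^2$ and $\|\nabla f\|^2=\mathsf E_{\mathcal E}(\nabla f)^2$.

A *$q$-probe local algorithm* receives $n$, $d$, a vertex $v$ and a random seed. It makes at most $q$ adaptive probes, anywhere in the graph, and returns a number $\hat f(v)$. The same seed is used for all vertices, so $\hat f$ is a well-defined random vector. Only probes are counted.

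## 4 Local Graph-based Kernel Machine

### 4.1 Optimization Problem

We study the minimizer $f^*$ of
$$J(f)=\tfrac12\|f\|^2+\mathsf E_{\mathcal V}\,\ell(yf)+\mathcal S(f),\qquad \mathcal S(f)=\mathsf E_{\mathcal E}\,\phi(\nabla f).\tag{1}$$
Section 5 identifies (1) with the GKM objective divided by $n$.

The loss $\ell$ is *admissible* if it is convex and $A$-Lipschitz for some $A\ge1$, vanishes at $0$, and has a derivative $\ell'(0)<0$. The smoothness function $\phi$ is *$\rho$-regular* if it is even and convex, $\phi(0)=0$, $\phi(1)\ge1$, and on $(0,\infty)$ it has a locally Lipschitz derivative with
$$t\phi'(t)\le\rho\,\phi(t),\qquad t^2\phi''(t)\le\rho^2\phi(t)\quad\text{a.e.}\tag{2}$$
Both properties are assumed throughout.

Let $Q(\phi,\ell,\varepsilon)$ be the least $q$ for which some $q$-probe local algorithm achieves $\mathbb EJ(\hat f)\le J(f^*)+\varepsilon$ on every labeled graph.

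Define $\delta\in(0,1]$ by $\phi(\delta)=1$, and put $g(t)=\phi(t)/t^2$. The quantity that governs $Q$ is
$$R=R(\phi)=\max_{s,t\in[\delta,1]}\ \min\left\{\frac1t,\ \sqrt{\frac{g(t)}{g(s)}}\right\}.\tag{3}$$
Informally, $g(t)$ is the stiffness of an edge across which $f$ changes by $t$. The number $R$ is large when some small difference is much stiffer than some other difference. For a quadratic function, $R=1$.

All proofs are given in Appendix A. We first record some elementary facts.

**Lemma 1.** *The following statements hold.*

*i) $a\phi(t)\le\phi(at)\le a^\rho\phi(t)$ for $a\ge1$, and $b\,\phi(a)/a\le\phi(a)+\phi(b)$ for $a>0$, $b\ge0$.*

*ii) $1\le R\le1/\delta\le\phi(1)$.*

*iii) $\|f^*\|_\infty\le A$ and $\mathcal S(f^*)\le A^2/2$. For every $f$, we have $\mathcal S(f)\le J(f)+A^2/2$ and $\frac12\|f-f^*\|^2\le J(f)-J(f^*)$.*

### 4.2 Accelerated Local Algorithm

Fix $0<\varepsilon\le\frac12$, and let
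$$g_0=\min_{[\delta,1]}g,\qquad \Lambda=\rho^2R^2g_0/\varepsilon,\qquad C_\rho=2^{\rho+4}\rho^2.$$
We split $\phi$ at the scale $1/R$. The lower part has bounded curvature and is handled by acceleration. The upper part has a valid quadratic model for all steps of size $O(1/R)$.

**Lemma 2.** *There are even, convex, continuously differentiable functions $\phi_1,\phi_2$ and an even function $w\ge0$ such that:*

*i) $|\phi_1+\phi_2-\phi|\le\rho\varepsilon$, and $\phi_1'$ is $\Lambda$-Lipschitz;*

*ii) $\phi_2(a+h)\le\phi_2(a)+\phi_2'(a)h+\frac12w(a)h^2$ whenever $|h|\le1/(2R)$;*

*iii) $w(a)|a'-a|\le C_\rho R\,(\phi(a)+\phi(a'))$ for all $a,a'$.*

*Moreover, $\|\nabla f^*\|^2\le(1+A^3)/g_0$.*

Let $\tilde\ell(z)$ be the average of $\ell$ over $[z-\varepsilon,z+\varepsilon]$. It is convex and within $A\varepsilon$ of $\ell$, and its derivative is $(A/\varepsilon)$-Lipschitz. Define
$$F_1(f)=\tfrac12\|f\|^2+\mathsf E_{\mathcal V}\tilde\ell(yf)+\mathsf E_{\mathcal E}\phi_1(\nabla f),\qquad F_2(f)=\mathsf E_{\mathcal E}\phi_2(\nabla f).$$
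Then $F_1$ is $1$-smooth in the norm $\|f\|_H^2=(1+A/\varepsilon)\|f\|^2+\Lambda\|\nabla f\|^2$.

With a sufficiently large constant $C_1=C_1(A,\rho)$, set
$$X=\frac{2\phi(1)}\varepsilon,\quad B=C_1\log X,\quad \alpha=\frac{\varepsilon}{2C_\rho BR},\quad T=\Big\lceil\frac1{\alpha\varepsilon}\Big\rceil,\quad \varepsilon_1=\frac\varepsilon{\cosh A}.$$
Given vectors $x_k,z_k$, put $\bar x_k=x_k+\alpha(z_k-x_k)$ and define the model
$$\begin{aligned}M_k(z)={}&F_1(\bar x_k)+\alpha F_1'(\bar x_k)[z-z_k]+\tfrac{\alpha^2}2\|z-z_k\|_H^2\\&+F_2(x_k)+\alpha F_2'(x_k)[z-x_k]+\tfrac{\alpha^2}2\,\mathsf E_{\mathcal E}\,w(\nabla x_k)(\nabla z-\nabla x_k)^2\\&+\alpha\varepsilon_1\mathsf E_{\mathcal V}\cosh z.\end{aligned}$$
Square brackets denote directional derivatives. The last term keeps the minimizer in $[-B,B]^{\mathcal V}$.

> **Algorithm 1. Local prediction at a vertex $v$.**
>
> 1. Set $x_0=z_0=0$.
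> 2. For $k=0,\dots,T-1$, let $z_{k+1}$ be the approximate minimizer of $M_k$ supplied by Lemma 3, using fresh randomness. Set $x_{k+1}=x_k+\alpha(z_{k+1}-x_k)$.
> 3. Output $\hat f(v)=\frac1T\sum_{k<T}x_k(v)$.
>
> Coordinates are evaluated recursively, and only when they are needed.

### 4.3 Convergence Analysis

The optimality condition for $M_k$ is linear on the edges and nonlinear only at the vertices. The next lemma solves such equations with quasi-polynomially many probes.

**Lemma 3.** *Let $U\ge2$ and $a\in[0,U]$. Let $W(u,v)\in[0,U]$ be symmetric, and let $|h(u,v)|\le U$. The system*
$$az(u)+\sum_vP(u,v)W(u,v)\nabla z(u,v)+\sinh z(u)=\sum_vP(u,v)h(u,v)\quad(u\in\mathcal V)\tag{4}$$
*has a unique solution $z$. A local algorithm with $\exp(O(\log^2U))$ probes and evaluations of $W$ and $h$ returns $\hat z$ with $\mathbb E|\hat z(v)-z(v)|\le U^{-2}$ for every $v$. Both $\|z\|_\infty$ and $\|\hat z\|_\infty$ are at most $\operatorname{arsinh}U$.*

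Nesting this solver $T$ times gives the upper bound.

**Theorem 1.** *For an admissible loss, a $\rho$-regular $\phi$ and $0<\varepsilon\le\frac12$,*
$$\log Q(\phi,\ell,\varepsilon)\le C\,\varepsilon^{-2}R(\phi)\log^3\frac{2\phi(1)}\varepsilon,$$
*where $C$ depends only on $A$ and $\rho$. The same bound holds for estimating $J(f^*)$ within $\varepsilon$ with probability $2/3$.*

### 4.4 Lower Bound

A vertex of the hard graph encodes a hidden configuration of colored particles on a cylinder. Horizontal moves are stiff, so $f^*$ is nearly unchanged when particles travel around the cylinder. Vertical moves are soft, but they usually kill a particle before a walk can carry it to a place where its color is visible.

**Particles.** Fix $\nu\ge1$, an integer $b\ge3$ and $0<\kappa\le1/(8\nu)$, and assume $R\ge2/\kappa$. Let $s,t$ attain the maximum in (3), and set
$$D=\lfloor\kappa/t\rfloor,\quad N=2bD,\quad L=\lceil1/s\rceil,\quad \sigma=\frac1{8\phi(t)},\quad \tau=\frac\kappa{\phi(s)}.$$
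Then $D\ge\kappa/(2t)\ge1$ and $\sigma,\tau\le1/8$.

A *site* in $\mathbb S=\{\pm1\}\times\mathbb Z_N\times\{1,\dots,L\}$ consists of a color, a position and a height. In one step, a particle moves to each adjacent position with probability $\sigma$, moves to each adjacent height with probability $\tau$, and otherwise stays. It dies if its height becomes $0$ or $L+1$. Let $\mathsf q(x,x')$ be the resulting symmetric transition probabilities, and let $\mathsf q(x,\dagger)=\mathsf q(\dagger,x)$ be the death probability at $x$.

Take independent Poisson variables $Y_{xx'}$ with means $\nu\mathsf q(x,x')/|\mathbb S|$, for $x,x'\in\mathbb S\cup\{\dagger\}$ not both equal to $\dagger$. Define two configurations on $\mathbb S$ by
$$\omega(x)=\sum_{x'}Y_{xx'},\qquad \omega'(x')=\sum_xY_{xx'}.$$
Their joint law $\Gamma$ is symmetric. Its marginal $\Pi$ places a Poisson$(\nu)$ number of particles independently and uniformly. Given $\omega$, we obtain $\omega'$ by letting all particles step independently and adding independent Poisson births, whose total mean is at most $2\nu\tau$. We call this a *step of the system*.

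**Labels.** For $i=0,1$, *half $i$* consists of the positions $[ibD,(i+1)bD)$, and its *window* is $[ibD+D,ibD+2D)$. In the *aligned* instance, a particle in a window shows its color. In the *opposed* instance, it shows its color times $(-1)^i$. If exactly one particle is in the windows, $y(\omega)$ is the sign it shows. Otherwise $y(\omega)=0$.

Let $k_\pm$ count the particles of each color, and let $k=k_++k_-$. Given the colors and heights, the probability of the label $\pm1$ is
$$\pi_\pm=\frac{k_\pm}b\Big(1-\frac1b\Big)^{k-1}\ \text{(aligned)},\qquad \pi_\pm=\frac k{2b}\Big(1-\frac1b\Big)^{k-1}\ \text{(opposed)}.$$
Let $\psi(\omega)\in[-A,A]$ minimize $\Psi(z)=z^2/2+\pi_+\ell(z)+\pi_-\ell(-z)$, and put $J_0=\mathbb E_\Pi\Psi(\psi)$. We have $\Psi'(0)=(\pi_+-\pi_-)\ell'(0)$. Hence $\psi=0$ and $J_0=0$ in the opposed instance. In the aligned instance, $\psi$ has the sign of $k_+-k_-$, its law is symmetric, and $J_0\le-\frac12\mathbb E_\Pi\psi^2<0$.

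**Graph.** For a large integer $n_0$, create a block $\mathcal V_{\omega\omega'}$ of $2\lfloor n_0\Gamma(\omega,\omega')/2\rfloor$ vertices for each pair of configurations. Only finitely many blocks are nonempty. Give the label $y(\omega)$ to the class $\mathcal V_\omega=\bigcup_{\omega'}\mathcal V_{\omega\omega'}$.

Ports 1–3 are three independent uniform perfect matchings inside each class. Port 4 is a uniform perfect matching between $\mathcal V_{\omega\omega'}$ and $\mathcal V_{\omega'\omega}$, taken inside the block when $\omega=\omega'$. Among parallel edges keep only the one with the lowest port, and name the vertices randomly. The result is an unweighted graph with $d=4$.

Functions of configurations are regarded as functions on vertices. Below, $o(1)$ refers to $n_0\to\infty$ with everything else fixed. In this limit the block proportions converge to $\Gamma$ in total variation.

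The next lemma identifies the optimum.

**Lemma 4.** *For every $\zeta>0$ there are $\kappa$ and $R_0$, depending only on $\zeta,\nu,b,\ell,\rho$, such that the following holds when $R\ge R_0$. In either instance, with probability $1-o(1)$,*
$$|J(f^*)-J_0|\le\zeta,\qquad \mathsf E_{\mathcal V}|f^*-\psi|\le\zeta.$$

Lemma 5 shows that probes reveal almost nothing about it.

**Lemma 5.** *Consider any $q$-probe algorithm, and put $q'=2q+1$ and $\vartheta=4\exp(-\kappa^{3/2}R/3)$.*

*i) In the aligned instance, for a uniform vertex $v$ and any $m>0$,*
$$\mathbb P\big(|\psi(v)|\ge2m,\ \hat f(v)\psi(v)\le0\big)\ge\tfrac12\Pi(|\psi|\ge2m)-3\nu/b-\nu q'\vartheta-o(1).$$

*ii) The laws of its output in the two instances are within total variation distance $2\nu q'^2\vartheta+o(1)$.*

Together these give the lower bound.

**Theorem 2.** *Fix an admissible loss, $\rho$ and $\eta\in(0,\frac14]$. There are $c,m,\varepsilon_0,R_0>0$ such that the following hold for every $\rho$-regular $\phi$ with $R(\phi)\ge R_0$. All three statements concern unweighted graphs with $d=4$, whose size may depend on $\phi$.*

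*i) For every local algorithm with at most $e^{cR(\phi)}$ probes, there is a labeled graph on which a uniform vertex $v$ satisfies*
$$\mathbb P\big(|f^*(v)|\ge m\ \text{ and }\ \hat f(v)f^*(v)\le0\big)\ge\tfrac12-\eta.$$

*ii) $Q(\phi,\ell,\varepsilon)>e^{cR(\phi)}$ for every $\varepsilon\le\varepsilon_0$.*

*iii) Estimating $J(f^*)$ within $\varepsilon_0$ with probability $2/3$ requires more than $e^{cR(\phi)}$ probes.*

## 5 Suitable Loss, Smoothness and Kernel Functions

For labels $\pm1$, the five losses of [14] are functions of the margin $yf$. They are the hinge, smooth hinge, logistic, L1 and insensitive losses. Each becomes admissible after subtracting its value at zero, provided the insensitive zone has half-width less than one.

Take the regularized Laplacian kernel $K=(I+4\gamma(I-P))^{-1}$ with $\gamma\ge0$ [21]. The case $\gamma=0$ is the identity kernel, which is the narrow-bandwidth limit of a Gaussian kernel on distinct points. With $l$ labels and loss $\ell_0$, the GKM objective is
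$$\tfrac12f^{\mathsf T}K^{-1}f+\frac{C_{\rm fit}}l\sum_{y_v\ne0}\ell_0(y_vf(v))+\frac{C_{\rm sm}}{|\mathcal E|}\sum_{\{u,v\}\in\mathcal E}\mu_{uv}|f(u)-f(v)|^p.$$
After division by $n$ and removal of a constant, this is (1) with
$$\ell=\frac{C_{\rm fit}}l\big(\ell_0-\ell_0(0)\big),\qquad \phi(t)=\gamma t^2+\lambda|t|^p,\qquad \lambda=\frac{C_{\rm sm}\,d}{2|\mathcal E|}.$$
For $\lambda\ge1$, this function is $\max\{p,2\}$-regular.

**Corollary 1.** *For $p\ge1$, $\lambda\ge1$ and $\gamma\ge0$, up to factors depending only on $p$,*
$$R(\gamma t^2+\lambda|t|^p)\asymp\begin{cases}\Big(\dfrac{\gamma+\lambda^{2/p}}{\gamma+\lambda}\Big)^{1/2},&p\le2,\\[3mm]\Big(\dfrac{\gamma+\lambda}{\gamma+\lambda^{2/p}}\Big)^{1/p},&p>2.\end{cases}$$
*In particular, fix $p\ne2$, an admissible loss and a sufficiently small $\varepsilon$. For all large $\lambda$,*
$$c\,\lambda^{\theta(p)}\le\log Q(\lambda|t|^p,\ell,\varepsilon)\le C\,\lambda^{\theta(p)}\log^3\lambda.$$

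On $p>2$, the exponent $\theta(p)$ is largest at $p=4$, where it equals $1/8$. A wider kernel reduces the exponent: $R$ is bounded once $\gamma\ge\max\{\lambda,\lambda^{2/p}\}$.

The quadratic case is polynomial for every admissible loss. With the hinge loss it is the Laplacian SVM [5, 18] for these kernels.

**Proposition 1.** *For a fixed admissible loss, fixed $\varepsilon>0$ and $\lambda\ge2$, we have $Q(\lambda t^2,\ell,\varepsilon)=O(\lambda^2\log\lambda)$.*

## 6 Conclusion

For the identity and regularized Laplacian kernels, the worst-case cost of a prediction at small fixed error is governed by the single number $R(\phi)$. With the identity kernel, $p=2$ is the only power for which the cost is polynomial in the regularization weight. A factor $\log^3\phi(1)$ remains between our bounds on $\log Q$, and we have not determined the optimal dependence on $\varepsilon$. The theorems do not cover Gaussian kernels of general bandwidth, and the lower bound says nothing about graphs sampled from low-dimensional manifolds.

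## Appendix A: Proofs

### Proof of Lemma 1

By convexity, $\phi(t)/t$ is nondecreasing. By (2), $\phi(t)/t^\rho$ is nonincreasing. This gives i); for its last inequality, consider $b\le a$ and $b>a$ separately.

Taking $s=t$ in (3) gives $R\ge1$. Clearly $R\le1/\delta$, and $1=\phi(\delta)\le\delta\phi(1)$.

Clipping $f$ to $[-A,A]$ does not increase $\mathcal S$ or any of the terms $f(v)^2/2+\ell(y_vf(v))$. Each such term is at least $-A^2/2$, and $J(f^*)\le J(0)=0$. The final inequality is strong convexity. ∎

### Proof of Lemma 2

Put $r=1/R\ge\delta$. We first show that $g\le R^2g_0$ on $[\delta,r]$. For $\delta\le t<r$ we have $1/t>R$, so the claim follows from (3). It extends to $t=r$ by continuity if $r>\delta$. If $r=\delta$, it follows from $g(\delta)=R^2$ and $g_0\ge1$. On $[\varepsilon\delta,\delta]$, convexity gives $g(t)\le1/(\delta t)\le g(\delta)/\varepsilon$.

Let $\phi_1,\phi_2$ be the even functions that vanish at zero and satisfy, for $t\ge0$,
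$$\phi_1'(t)=\begin{cases}\phi'(\varepsilon\delta)\,t/(\varepsilon\delta),&t\le\varepsilon\delta,\\ \phi'(\min\{t,r\}),&t>\varepsilon\delta,\end{cases}\qquad \phi_2'(t)=\phi'(\max\{t,r\})-\phi'(r).$$
On $[0,\varepsilon\delta]$, both $\phi$ and $\phi_1+\phi_2$ take values in $[0,\rho\varepsilon]$. Their difference is constant afterwards. The bounds on $g$ and (2) give $\phi_1''\le\Lambda$. This proves i).

Let $w(a)=2^{\rho+2}\rho^2g(|a|)$ for $|a|\ge r/2$, and $w(a)=0$ otherwise. Suppose $|t-a|\le r/2$ and $|t|>r$. Then $|a|\ge r/2$ and $|a|/2\le|t|\le2|a|$, so $\phi_2''(t)\le\rho^2g(|t|)\le w(a)$. Since $\phi_2$ vanishes on $[-r,r]$, Taylor's formula gives ii).

For $|a|\ge r/2$, Lemma 1 gives
$$g(|a|)\,|a'-a|\le2R\,\frac{\phi(a)}{|a|}(|a|+|a'|)\le4R\,(\phi(a)+\phi(a')),$$
which proves iii).

Finally, $g_0u^2\le1+2A\phi(u)$ for $0\le u\le2A$. For $u\le\delta$, use $g_0\le\delta^{-2}$. For $\delta\le u\le1$, use the definition of $g_0$. For $u\ge1$, use $\phi(u)\ge u\phi(1)\ge ug_0$. Apply this to $|\nabla f^*|$ and use Lemma 1 iii). ∎

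### Proof of Lemma 3

Write (4) as $\mathcal Lz+\sinh z=\bar h$. For $m\ge1$, the equation $\mathcal Lz+m\sinh z=\bar h$ is the optimality condition of a strictly convex coercive function. It therefore has a unique solution $z^m$. Inspecting a coordinate of largest absolute value gives
$$m\sinh\|z^m\|_\infty\le U,\qquad \|(\mathcal L+\mathsf D)^{-1}c\|_\infty\le\|c/\mathsf D\|_\infty\tag{5}$$
for every positive diagonal $\mathsf D$ and every vector $c$.

*Step 1: continuation in $m$.* Implicit differentiation and (5) give
$$\Big\|\frac{dz^m}{d\log m}\Big\|_\infty=\|(\mathcal L+m\cosh z^m)^{-1}m\sinh z^m\|_\infty\le1.$$
The Newton map is
$$\mathcal N_m(x)=(\mathcal L+m\cosh x)^{-1}\big(\bar h+m(x\cosh x-\sinh x)\big).$$
It satisfies
$$(\mathcal L+m\cosh x)(\mathcal N_m(x)-z^m)=m\big(\sinh z^m-\sinh x-(z^m-x)\cosh x\big).$$
If $\|x-z^m\|_\infty\le1$, the right side is at most $m\cosh x\,(z^m-x)^2$ in absolute value. By (5), $\|\mathcal N_m(x)-z^m\|_\infty\le\|x-z^m\|_\infty^2$.

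Put $m_i=\max\{1,4Ue^{-i/8}\}$, $x_0=0$ and $\xi=U^{-2}/4$. Let $x_i$ be an estimate of $\mathcal N_{m_i}(x_{i-1})$, clipped to $[-\operatorname{arsinh}U,\operatorname{arsinh}U]$. Suppose for now that every coordinate of every estimate has error at most $\xi$. Then $e_i=\|x_i-z^{m_i}\|_\infty$ satisfies $e_0\le\frac14$ and
$$e_i\le(e_{i-1}+\tfrac18)^2+\xi\le\tfrac14.$$
Once $m_{i-1}=1$, we have $e_i\le e_{i-1}/4+\xi$. Hence $e_I\le2\xi$ for some $I=O(\log U)$. We set $\hat z=x_I$.

*Step 2: one Newton step by random walks.* Let $\mathsf D=m\cosh x\in[1,6U^2]$ and $\Theta=8U^2$. At a vertex $u$, draw $v\sim P(u,\cdot)$ and collect the reward
$$\big[h(u,v)+m(x\cosh x-\sinh x)(u)\big]/\Theta.$$
Then move to $v$ with probability $W(u,v)/\Theta$, stop with probability $(a+\mathsf D(u))/\Theta$, and otherwise stay.

The transition matrix is $\mathrm{Id}-(\mathcal L+\mathsf D)/\Theta$, so the expected total reward is $\mathcal N_m(x)$ at the starting vertex. Rewards are bounded by $U^{O(1)}$, and each step stops with probability at least $1/\Theta$. Truncation after $U^{O(1)}$ steps thus causes bias at most $\xi/2$. By Hoeffding's inequality, an average of $U^{O(1)}\log(2/\beta)$ truncated walks has error at most $\xi$, except with probability $\beta$.

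*Step 3: failures.* Give each pair (stage $i$, vertex $v$) its own independent random tape. Define ideal vectors $x_i^\circ$ by the same recursion, except that an estimate with error above $\xi$ is replaced by the exact Newton value. Call its tape *bad*. Step 1 always applies to the ideal vectors.

Take $\beta=\exp(-U^{c_0})$. The actual recursion for $x_I(v)$ opens at most $Z=\exp(O(c_0\log^2U))$ tapes, and its number of probes and evaluations has the same bound. Condition on all tapes outside stage $i$. Whether a stage-$i$ tape is bad then depends only on that tape. Each newly opened one is therefore bad with probability at most $\beta$.

A bad tape is opened with probability at most $IZ\beta$, which is at most $U^{-3}/4$ for a large absolute $c_0$. If none is opened, induction on the stage shows that all computed values equal the ideal ones. Hence
$$\mathbb E|\hat z(v)-z(v)|\le2\xi+2U\cdot U^{-3}/4=U^{-2}.\qquad∎$$

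### Proof of Theorem 1

Constants here depend only on $A$ and $\rho$. It suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$.

*Step 1: the subproblem.* Suppose $x_k,z_k\in[-B,B]^{\mathcal V}$. Dividing the optimality condition for $M_k$ by $\alpha\varepsilon_1$ gives (4), with
$$a=\frac{\alpha(1+A/\varepsilon)}{\varepsilon_1},\qquad W=\frac{2\alpha(\Lambda+w(\nabla x_k))}{\varepsilon_1},$$
$$\begin{aligned}h(u,v)={}&az_k(u)-\varepsilon_1^{-1}\big[\bar x_k(u)+y_u\tilde\ell'(y_u\bar x_k(u))\big]\\&+2\varepsilon_1^{-1}\big[\alpha\Lambda\nabla z_k+\alpha w(\nabla x_k)\nabla x_k-\phi_1'(\nabla\bar x_k)-\phi_2'(\nabla x_k)\big](u,v).\end{aligned}$$
We have $R,g_0\le\phi(1)$ and $\phi(2B)\le(2B)^\rho\phi(1)$. Consequently there is $C_0(A,\rho)$ such that, for every $B\ge A$, the number $U=(XB)^{C_0}$ bounds all of the following:

- $a$, $W$ and $|h|$;
- $1/(\alpha\varepsilon)$;
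- the Lipschitz constant of $z\mapsto M_k(z)+\frac{\alpha^2}2\|z-f^*\|_H^2$ on $[-B,B]^{\mathcal V}$, in the norm $\mathsf E_{\mathcal V}|\cdot|$.

Choose $C_1$ so that $B\ge A$ and $\sinh B\ge U$. By Lemma 3, the exact minimizer and $z_{k+1}$ both lie in $[-B,B]^{\mathcal V}$. By induction, so do all the iterates.

*Step 2: one iteration.* Let $F=F_1+F_2$, so that $|F-J|\le C\varepsilon$. Put $D_k=\frac{\alpha^2}2\|z_k-f^*\|_H^2$. We have
$$x_{k+1}-\bar x_k=\alpha(z_{k+1}-z_k),\qquad |\nabla x_{k+1}-\nabla x_k|\le4B\alpha\le1/(2R).$$
Smoothness of $F_1$ and Lemma 2 ii) give $F(x_{k+1})\le M_k(z_{k+1})$.

The model is $\alpha^2$-strongly convex in $\|\cdot\|_H$, so its exact minimizer $z$ satisfies $M_k(z)+\frac{\alpha^2}2\|z-f^*\|_H^2\le M_k(f^*)$. Replacing $z$ by $z_{k+1}$ costs at most $U\cdot U^{-2}\le\alpha\varepsilon$ in expectation. Thus, conditionally on the earlier iterations,
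$$\mathbb E[F(x_{k+1})+D_{k+1}]\le M_k(f^*)+\alpha\varepsilon.$$

By Lemma 2 iii), the bound $|\nabla f^*-\nabla x_k|\le4B$ and the choice of $\alpha$,
$$\tfrac{\alpha^2}2\mathsf E_{\mathcal E}\,w(\nabla x_k)(\nabla f^*-\nabla x_k)^2\le\alpha\varepsilon\big(\mathcal S(x_k)+\mathcal S(f^*)\big).$$
The two linearizations in $M_k(f^*)$ sum to at most $F(x_k+\alpha(f^*-x_k))$. Hence
$$M_k(f^*)\le(1-\alpha)F(x_k)+\alpha F(f^*)+D_k+\alpha\varepsilon\big(\mathcal S(x_k)+\mathcal S(f^*)+1\big).$$

*Step 3: summation.* Let $\Delta_k=\mathbb EF(x_k)-F(f^*)$. Then $\Delta_k\ge-C\varepsilon$, and Lemma 1 gives $\mathbb E\mathcal S(x_k)\le\Delta_k+C$. Therefore
$$\Delta_{k+1}+\mathbb ED_{k+1}\le(1-\alpha+\alpha\varepsilon)\Delta_k+\mathbb ED_k+C\alpha\varepsilon.$$
We have $\Delta_0\le C$. The last statement of Lemma 2 gives $\|f^*\|_H^2\le CR^2/\varepsilon$, so $D_0\le C$. Summing yields
$$\alpha(1-\varepsilon)\sum_{k<T}\Delta_k\le C+C\alpha\varepsilon T.$$
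By convexity and the choice of $T$, we obtain $\mathbb EJ(\hat f)-J(f^*)\le C\varepsilon$.

*Step 4: probes.* Let $q_k$ bound the cost of computing $z_0(v),\dots,z_k(v)$, which also determine $x_0(v),\dots,x_k(v)$. Lemma 3 gives $q_{k+1}\le e^{C\log^2X}(q_k+1)$. Since $T\le C\varepsilon^{-2}R\log X$, the stated bound follows.

To estimate the optimal value, run the algorithm with error $\varepsilon/20$. By Markov's inequality, $J(\hat f)-J(f^*)\le\varepsilon/2$ with probability at least $0.9$. The value $J(\hat f)$ is the mean of a quantity bounded by $X^C$, over a uniform $u$ and $v\sim P(u,\cdot)$. So $X^{O(1)}$ samples estimate it within $\varepsilon/2$ with probability $0.9$. ∎

### Proof of Lemma 4

Fix $\xi\in(0,1)$. Constants $C$ depend only on $\nu,b,A,\rho$, and constants $C_\xi$ may also depend on $\xi$.

*Step 1: a test function.* Retain each particle of height $h$ independently with probability
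$$\min\Big\{1,\ \frac h{\xi L},\ \frac{L+1-h}{\xi L}\Big\}.$$
Let $G(\omega)$ be the expected value of $\psi$ on the retained particles. Then $\Pi(G\ne\psi)\le2\nu\xi$.

Horizontal moves do not change $G$. Each vertical move, birth or death changes it by at most $2A/(\xi L)\le2As/\xi$. The number $Z$ of these events in one step is Poisson with mean at most $4\nu\tau\le1$, so $\mathbb EZ^\rho\le C\tau$. By Lemma 1,
$$\mathbb E_\Gamma\,\phi(G(\omega)-G(\omega'))\le(2A/\xi)^\rho\phi(s)\,\mathbb EZ^\rho\le C_\xi\kappa.$$
Since $G$ is constant on classes,
$$J(f^*)\le J(G)\le J_0+C\xi+C_\xi\kappa+o(1).\tag{6}$$

*Step 2: $f^*$ is nearly constant on classes.* Choose $k_0$ with $\Pi(k>k_0)\le\xi$, and call a configuration *small* if $k\le k_0$. There are finitely many small configurations, and their classes have linear size.

Friedman's theorem [12] states that the union of three independent uniform perfect matchings has second adjacency eigenvalue at most $2\sqrt2+\epsilon$ with probability tending to one, for each fixed $\epsilon>0$. We may thus assume that this eigenvalue is at most $2.9$ in every small class. Every set $S$ containing at most half of such a class then has at least $|S|/20$ boundary edges from ports 1–3. At least $|S|/60$ remain after parallel edges are removed.

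Let $F(\omega)$ be a median of $f^*$ on $\mathcal V_\omega$ for small $\omega$, and let $F(\omega)=0$ otherwise. On a small class, the function $H=\phi((f^*-F)_+)$ vanishes on at least half of the vertices. Integrating over its level sets gives
$$\sum_vH(v)\le60\sum_{uv}|H(u)-H(v)|,$$
where the edges are those of ports 1–3. By (2) and Lemma 1 i), for any $\chi\ge1$,
$$|H(u)-H(v)|\le\frac\rho\chi\Big(H(u)+H(v)+\chi^\rho\phi(\nabla f^*(u,v))\Big).$$
Take $\chi=360\rho$, absorb the terms in $H$, and argue in the same way for the negative part. Since $\mathcal S(f^*)\le A^2/2$,
$$\frac1n\sum_{\omega\text{ small}}\ \sum_{v\in\mathcal V_\omega}\phi(f^*(v)-F(\omega))\le C.\tag{7}$$
Jensen's inequality, $\phi(C\delta)\ge C$ and $\delta\le1/R$ now give
$$\mathsf E_{\mathcal V}|f^*-F|\le C/R+C\xi+o(1).\tag{8}$$

*Step 3: $F$ is nearly independent of positions.* For a port-4 edge $uv$ between small classes, split $F(u)-F(v)$ into the three differences through $f^*(u)$ and $f^*(v)$. Each vertex lies on at most one such edge. By (7) and Lemma 1, for large $n_0$,
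$$\mathbb E_\Gamma\big[\phi(F(\omega)-F(\omega'));\ \omega,\omega'\text{ small}\big]\le C.$$

Fix $1\le i\le k\le k_0$. Let $x$ be a uniform $k$-tuple of sites, and let $x^i$ be obtained by increasing the position of particle $i$ by one. Under $\Gamma$, consider the event that there are $k$ particles, only the $i$th moves, it makes this move, and there are no births. This event has probability at least $\sigma/C_\xi$, and given it the sites are still uniform. Hence
$$\mathbb E\,\phi(F(x)-F(x^i))\le C_\xi\phi(t),\qquad\text{and so}\qquad \mathbb E|F(x)-F(x^i)|\le C_\xi t.$$

All positions can be resampled by adding independent uniform shifts. This takes at most $k_0N$ unit moves, and given the shifts every intermediate tuple is uniform. Let $\bar F$ be the conditional expectation of $F$ given the colors and heights. It follows that $\mathbb E_\Pi|F-\bar F|\le C_\xi Nt\le C_\xi\kappa$. With (8),
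$$\mathsf E_{\mathcal V}|f^*-\bar F|\le e,\qquad e=C\xi+C_\xi\kappa+C/R+o(1).$$

*Step 4: comparison.* Drop the nonnegative term $\mathcal S(f^*)$ from $J(f^*)$. The remaining terms are $2A$-Lipschitz on $[-A,A]$. By strong convexity of $\Psi$,
$$J(f^*)\ge\mathbb E_\Pi\Psi(\bar F)-Ce\ge J_0+\tfrac12\mathbb E_\Pi(\bar F-\psi)^2-Ce.$$
Together with (6), this gives $|J(f^*)-J_0|\le Ce$ and $\mathsf E_{\mathcal V}|f^*-\psi|\le C(e+\sqrt e)$. Choose $\xi$ small, then $\kappa$ small, and then $R_0\ge2/\kappa$ large. ∎

### Proof of Lemma 5

*Step 1: a particle rarely travels far.* Let $j\in\mathbb Z$ be a particle's net horizontal displacement, and let $h$ be its height. Put
$$u(h)=1+\frac{4h(L+1-h)}{(L+1)^2}\in[1,2],\qquad \chi=\min\Big\{1,\frac{\sqrt{\tau/\sigma}}{L+1}\Big\}.$$
Consider $e^{\pm\chi j}u(h)$, set to zero at death. The second difference of $u$ is $-8/(L+1)^2$. One step therefore multiplies this quantity in expectation by at most
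$$1+2\sigma(\cosh\chi-1)-\frac{4\tau}{(L+1)^2}\le1.$$
By the supermartingale maximal inequality, the particle reaches $|j|\ge D$ alive with probability at most $4e^{-\chi D}$.

Since $L+1\le3/s$, we have
$$\frac{\sqrt{\tau/\sigma}}{L+1}\ge\frac{\sqrt{8\kappa}}3\,t\sqrt{\frac{g(t)}{g(s)}}\ge\frac{\sqrt{8\kappa}}3\,tR.$$
Also $tR\le1$ and $D\ge\kappa/(2t)$. Hence $\chi D\ge\kappa^{3/2}R/3$, and the probability is at most $\vartheta$.

*Step 2: reduction to a forest.* The algorithm meets at most $q'$ vertices, and we reveal their labels for free. Expose names, blocks and matching edges only when they are needed. Up to total variation error $o(1)$, the transcript and the configurations met are generated as follows.

The input vertex, and each new name chosen by the algorithm, is the root of an independent infinite tree with ports 1–4. Its configuration has law $\Pi$. Moving away from a root, ports 1–3 copy the configuration and port 4 performs an independent step of the system.

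Indeed, a vertex entered through ports 1–3 is uniform among the unmatched vertices of its class $\mathcal V_\omega$. Its unobserved block index $\omega'$ therefore has limiting law $\Gamma(\omega,\cdot)/\Pi(\omega)$, and the same holds for roots. Since $q$ is fixed, all blocks met lie in a fixed finite set except with arbitrarily small probability. These blocks have linear size, so collisions and parallel edges are met with probability $o(1)$.

Sample all births and motions on the forest in advance. Distinct particles move independently.

*Step 3: proof of i).* Define a *null run* of the algorithm in which labels are computed without the particles that were present at the input root. Its output and the vertices it meets are independent of those particles and their motions. Since $\psi(v)$ has a symmetric law, the event in i) has probability at least $\frac12\Pi(|\psi|\ge2m)$ for the null output.

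The real and null runs agree unless a removed particle is in a window at a vertex met by the null run. The expected number of removed particles that start in one of the arcs $[ibD,ibD+3D)$ is $3\nu/b$. Every other particle must travel at least $D$ to enter a window. By Step 1 and a union bound, these contribute at most $\nu q'\vartheta$.

*Step 4: proof of ii).* A particle's *home* is the half in which it is created, either at a root or by birth. Couple the two instances by using the same motions and reversing the color of every particle whose home is half 1. This preserves the law of the system. While a particle stays at home, it shows the same sign in both instances.

Call a particle *stray* at a vertex if it has left home on the tree path from its creation to that vertex. Define a null run by ignoring stray particles. This run is identical in the two instances. It is determined by the seed, the names, the creations, and the motions up to and including the steps at which particles become stray. Conditionally on this information, the later motions have their original law.

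A particle that has just become stray is at distance at least $D$ from both windows. The expected number of particles created at vertices met by the null run is at most $\nu q'$, because creations at a new vertex are independent of the past. Each is a stray particle in a window at any given one of the at most $q'$ vertices with conditional probability at most $\vartheta$. So each real run differs from the null run with probability at most $\nu q'^2\vartheta$. ∎

### Proof of Theorem 2

Put $\eta'=\eta/4$. The counts $k_\pm$ are independent Poisson$(\nu/2)$ variables, so we can choose $\nu\ge1$ with $\Pi(k_+=k_-)\le\eta'$. Choose an integer $b\ge3\nu/\eta'$.

In the aligned instance, the law of $\psi$ depends only on $\nu,b,\ell$. Choose $m>0$ with $\Pi(|\psi|\ge2m)\ge1-2\eta'$, and put $\Delta=\frac12\mathbb E_\Pi\psi^2>0$. Apply Lemma 4 with $\zeta=\min\{m\eta',\Delta/8\}$, and let $c=\kappa^{3/2}/9$. For $q\le e^{cR}$ we have $q'^2\vartheta\le36e^{-cR}$. Increase $R_0$ so that $\nu q'^2\vartheta\le\eta'/2$.

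By Markov's inequality, $|f^*(v)-\psi(v)|>m$ with probability at most $\eta'+o(1)$. By Lemma 5 i), the event in statement i) has probability at least $\frac12-\frac72\eta'-o(1)$. Taking $n_0$ large and fixing the graph by averaging proves i).

On this graph, $\mathbb E\|\hat f-f^*\|^2\ge m^2/4$. Lemma 1 gives $\mathbb EJ(\hat f)-J(f^*)\ge m^2/8$. This proves ii) with $\varepsilon_0=\min\{m^2/9,\Delta/4\}$.

With probability $1-o(1)$, the optimal value is at most $-7\Delta/8$ in the aligned instance and at least $-\Delta/8$ in the opposed instance. Comparing an estimator as in iii) with $-\Delta/2$ would give total variation distance at least $\frac13-o(1)$. Lemma 5 ii) bounds this distance by $\eta'+o(1)$, a contradiction. ∎

### Proof of Corollary 1

Here $g(t)=\gamma+\lambda t^{p-2}$. Thus $g(1)=\gamma+\lambda$ and $g(\delta)=\delta^{-2}\asymp\gamma+\lambda^{2/p}$.

For $p\le2$, the function $g$ is nonincreasing. The maximum in (3) is attained at $s=1$ and $t=\delta$, and $R^2=g(\delta)/g(1)$.

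For $p>2$, the function $g$ is increasing. The maximum is attained at $s=\delta$ and at the value of $t$ where the two terms in (3) agree. Hence
$$R^pg(\delta)=\gamma R^{p-2}+\lambda\ge g(1).$$
If $R\ge2$, then $\gamma\le g(\delta)$ gives $R^pg(\delta)\le4\lambda/3$. If $R<2$, then $R^p\le2^pg(1)/g(\delta)$. Therefore $R^p\asymp g(1)/g(\delta)$.

For $\gamma=0$, both cases give $R\asymp\lambda^{\theta(p)}$. Now apply Theorems 1 and 2. ∎

### Proof of Proposition 1

It again suffices to obtain error $O(A\varepsilon)$. The matrix $M=(I+4\lambda(I-P))^{-1}$ gives the endpoint law of a $P$-walk whose length is geometric with mean $4\lambda$. Put $\|f\|_*^2=\mathsf E_{\mathcal V}[f\,M^{-1}f]$. Then
$$\|f\|^2\le\|f\|_*^2\le(1+8\lambda)\|f\|^2,\qquad \|Mh\|_*\le\|h\|.$$

The function $\frac12\|f\|_*^2+\mathsf E_{\mathcal V}\tilde\ell(yf)$ is within $A\varepsilon$ of $J$. It is $1$-strongly convex and $\chi$-smooth in $\|\cdot\|_*$, where $\chi=1+A/\varepsilon$. Gradient descent in this norm with step $1/\chi$ is therefore a $(1-1/\chi)$-contraction. For $f=Mh$ it reads
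$$h\leftarrow(1-\chi^{-1})h-\chi^{-1}y\,\tilde\ell'(y\,Mh).$$
Start from $h=0$. The update preserves $\|h\|_\infty\le A$, even when $Mh$ is replaced by an estimate.

Estimate $Mh(v)$ by averaging $h$ over the endpoints of $k\ge2$ independent walks, truncated after $O(\lambda\log k)$ steps. The root-mean-square error is $O(A/\sqrt k)$. The next $h$ is perturbed by at most this amount in $\|\cdot\|$, and so is the next $f$ in $\|\cdot\|_*$. Hence both $k$ and the number of iterations can be chosen depending only on $A$ and $\varepsilon$. One coordinate of the final $h$ costs $O(\lambda)$ probes.

Finally, estimate $Mh(v)$ with $k=O(\lambda)$ walks. This makes the last error sufficiently small in $\|\cdot\|_*$, at a total cost of $O(\lambda^2\log\lambda)$ probes. ∎
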